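# Finite-sample valid IV confidence sets for the causal hazard ratio with discrete covariates and arbitrarily weak instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary instrument identifies the hazard ratio of a marginal structural Cox model if it does not interact additively with the unmeasured confounders in the treatment model. Existing confidence intervals need the instrument to be strong in every covariate stratum. For a binary treatment, independent censoring and covariates with finitely many values, we construct a randomized confidence set that needs no such condition. At levels of 95% and above, its coverage is at least nominal in every finite sample, for any baseline hazard, any number of strata and any first stage, even one that vanishes. A second set has uniform asymptotic coverage when the number of strata is fixed and failures and survivors are not rare. If the instrument is also strong, the second set can be made asymptotically as short as the Wald interval up to a factor arbitrarily close to one. The first, on a suitable time grid, loses at most a further factor $\sqrt2$. Both rest on a general inequality. Add imaginary Gaussian noise to a Gaussian estimate, and measure its distance to the complex solutions of a given number of entire analytic restrictions. In the upper tail, linear restrictions are then least favorable, whatever the dimension, curvature or singularities of the hypothesis.

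***Keywords:*** Anderson–Rubin test; Cox model; Singular hypothesis; Stochastic localization; Weak instrument

## 1 Introduction

Instrumental variables are used when a treatment and a survival outcome have unmeasured common causes. Wang, Tchetgen Tchetgen, Martinussen and Vansteelandt (2018), building on Wang and Tchetgen Tchetgen (2018), showed that the population causal hazard ratio is identified under a no-interaction condition on the treatment model. Their estimator has a closed form and a normal limit.

That estimator divides by the first-stage risk difference in each covariate stratum. One weak stratum is therefore enough to undermine the normal approximation, however strong the instrument is on average. For a single linear coefficient, the test of Anderson and Rubin (1949) resolves this difficulty (Staiger and Stock, 1997). It works because the hypothesis is linear in the reduced form. A hypothesis about the hazard ratio is instead a polynomial of high degree, with singular points at weak instruments. Its nuisance parameters include an entire baseline hazard, which is itself weakly identified.

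In this paper we construct confidence sets that remain valid at every instrument strength, for a binary treatment and instrument and finitely many covariate values. The first set is valid in finite samples under the identifying assumptions alone, with instrumental relevance dropped. The second is uniformly valid in large samples under a mild regularity condition, with a fixed number of strata. When the instrument is strong, it is essentially no longer than the Wald interval.

The underlying result applies well beyond survival analysis. Given a Gaussian estimate with known covariance and a hypothesis defined by $q$ entire functions, we add an independent imaginary copy of the noise and compute a distance to the complex zero set. One critical value, as close as desired to that of $\chi^2_q$, is valid for all such hypotheses at once at small significance levels. For categorical data, this yields a finite-sample test of any polynomial hypothesis.

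Other instrumental variable methods for Cox models (Kianian et al., 2021; Cui et al., 2023; Tedesco et al., 2025) derive normal limits under a fixed first stage. Robust inference with weakly identified nuisance parameters has mostly been developed for finite-dimensional models. It relies on homoskedasticity (Guggenberger et al., 2012), on curvature bounds (Andrews and Mikusheva, 2016), or on preliminary confidence sets or tests (Chaudhuri and Zivot, 2011; Andrews, 2018; Vestre, 2026). For singular polynomial hypotheses, Drton and Xiao (2016) study Wald statistics, and Sturma et al. (2024) obtain asymptotic validity from incomplete U-statistics. The split likelihood ratio of Wasserman et al. (2020) is valid in finite samples but does not recover the chi-squared calibration in regular problems.

Our construction combines two existing ideas. Imaginary noise is used to remove bias in measurement error models (Stefanski and Cook, 1995; Novick and Stefanski, 2002). Klartag (2018) used Eldan's stochastic localization to decompose Gaussian measure along a complex analytic set. To our knowledge, neither has been used to calibrate tests under weak identification.

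## 2 Background

### 2.1 Framework and notation

We observe $n$ independent copies of $O=(X,Z,D,V)$, with law $P$. The instrument $Z$ and treatment $D$ are binary, and $X\in\{1,\dots,J\}$. Let $T(d)$ and $C(d)\le\tau$ be the potential failure and censoring times, where $\tau$ is the end of follow-up. Put
$$Y(d)=\min\{T(d),C(d)\},\qquad \Delta(d)=I\{T(d)\le C(d)\},\qquad V(d)=(Y(d),\Delta(d)).$$
The observed outcome is $V=(Y,\Delta)=V(D)$. The target is $\psi$ in the marginal structural Cox model
$$\lambda^T_d(t)=\lambda^T_0(t)e^{\psi d},\qquad 0\le t\le\tau. \tag{1}$$

With $U$ denoting the unmeasured confounders, we use the following conditions of Wang et al. (2018).

**Assumption 1 (Independence):** $Z\perp U\mid X$, and $f(z\mid x)=P(Z=z\mid X=x)>0$.

**Assumption 2 (Sufficiency of $U$):** $(T(d),C(d))\perp(D,Z)\mid X,U$.

**Assumption 3 (Independent censoring):** $C(d)\perp T(d)$.

**Assumption 4 (No interaction):** $E(D\mid Z=1,X,U)-E(D\mid Z=0,X,U)=\delta(X)$.

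The functions $f$ and $\delta$ are unknown. Each $\delta(x)$ may be positive, negative or zero.

### 2.2 Instrumental variable methods

Let $P_d$ be the law of $V(d)$, and $P_{dx}$ its law given $X=x$. Conditioning on $U$ and using Assumptions 1, 2 and 4 gives
$$P(V\in\cdot,D=d\mid Z=1,X=x)-P(V\in\cdot,D=d\mid Z=0,X=x)=(2d-1)\delta(x)P_{dx}. \tag{2}$$

For $v=(y,\Delta)$ and $v'=(y',\Delta')$, define
$$k^+(v,v')=\Delta I(y'\ge y),\qquad k^-(v,v')=\Delta' I(y\ge y').$$
Let $K^\pm(A,B)=\iint k^\pm\,dA\,dB$ and $K_\theta=K^+-\theta K^-$. By Assumption 3 and model (1),
$$K_\theta(P_1,P_0)=(e^\psi-\theta)\int_0^\tau P\{Y(1)\ge t\}P\{Y(0)\ge t\}\lambda_0^T(t)\,dt. \tag{3}$$

Let $M$ be any complex measure on the sample space. We call a value of $(X,Z,D)$ a cell. Write $M(x)$, $M(x,z)$ and $M(x,z,d)$ for the corresponding masses, and $M_{xzd}$ for the restriction of $M$ to a cell, viewed as a measure in $v$. Set
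$$A_{dx}=(2d-1)\{M(x,0)M_{x1d}-M(x,1)M_{x0d}\}.$$
The measures $A_{0x}$ and $A_{1x}$ have the same total mass $a_x$. Define
$$\nu_d=\sum_x\frac{M(x)A_{dx}}{a_x},\qquad \theta(M)=\frac{K^+(\nu_1,\nu_0)}{K^-(\nu_1,\nu_0)}.$$
At the empirical measure, $\widehat\psi=\log\theta(\mathbb P_n)$ is the closed-form estimator of Wang et al. (2018) with saturated nuisance models.

Clearing denominators gives
$$F_\theta(M)=K_\theta(\widetilde\nu_1,\widetilde\nu_0),\qquad \widetilde\nu_d=\sum_xM(x)A_{dx}\prod_{x'\ne x}a_{x'}. \tag{4}$$
This is a homogeneous polynomial in $M$ of degree $4J+2$. At $M=P$, equation (2) gives $\widetilde\nu_d=(\prod_xa_x)P_d$. Hence $F_{e^\psi}(P)=0$ at every instrument strength. This is the restriction that we test.

## 3 Confidence sets for the causal hazard ratio

### 3.1 A Wilks inequality for analytic hypotheses

Fix $0<\eta\le1$, write $|\cdot|$ for the Euclidean norm, and put
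$$\|e\|^2=|\operatorname{Re}e|^2+\eta|\operatorname{Im}e|^2$$
for a complex vector $e$. Let $\alpha_q(t)=P(\chi^2_q+\eta\widetilde\chi^2_q>t)$, where the two chi-squared variables are independent.

**Theorem 1:** Let $F:\mathbb C^N\to\mathbb C^q$ be entire, with $q\le N$. Suppose that $F(\mu)=0$ for some $\mu\in\mathbb R^N$. Let $\widehat\mu\sim N(\mu,I)$ and $\xi\sim N(0,I)$ be independent, and define
$$\mathcal T=\inf\{\|e\|^2:\ e\in\mathbb C^N,\ F(\widehat\mu+\mathrm i\xi+e)=0\}.$$
Then
$$P(\mathcal T>t)\le\alpha_q(t)\qquad\text{for all }t\ge(q+2)(1+\eta). \tag{5}$$
Equality holds if $F$ is affine with real coefficients and rank $q$.

If $\xi$ is omitted and $e$ is required to be real, $\mathcal T$ is the ordinary likelihood ratio statistic. That statistic obeys no bound like (5): for $F(z)=\sum_jz_j^2$ and $\mu=0$, its law is $\chi^2_N$. The case $\eta=1$ of (5) is Klartag's tube inequality. A small $\eta$ makes the added noise nearly free of cost in regular problems.

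From now on, fix $\alpha\le0.05$ and $\eta\le1/4$, and let $c$ solve $\alpha_1(c)=\alpha$. Then $c>3(1+\eta)$, and $c$ tends to the $\chi_1^2$ critical value as $\eta\to0$. For $\alpha=\eta=0.05$, we have $c\approx3.89$ and $\sqrt c\approx1.97$.

### 3.2 A confidence set valid in finite samples

For categorical data, the Gaussian experiment of Theorem 1 can be produced exactly, up to signs that do not matter. Suppose that there are $N$ categories, with probability vector $\pi$, and that $n\ge2$.

1. Put $\lambda=n-n^{2/3}$ and draw $n'\sim\text{Poisson}(\lambda)$. If $n'>n$, reject nothing.
2. Let $N_b$ count category $b$ among the first $n'$ observations. Independently draw $S_b\ge0$ with $S_b^2\sim\chi^2_{2N_b+1}$, and $\xi_b\sim N(0,1)$.
3. For $e\in\mathbb C^N$, let $M^e$ give mass $(S_b+\mathrm i\xi_b+e_b)^2/(2\lambda)$ to category $b$.

To apply this to survival data, partition $[0,\tau]$ in advance into $\ell$ intervals, and let $[y]$ be the index of the interval containing $y$. The categories are the values of $(X,Z,D,[Y],\Delta)$. For $s=(s_+,s_-)\in[0,1]^2$, put
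$$k^{+,s}=\Delta\{I([y']>[y])+s_+I([y']=[y])\},$$
$$k^{-,s}=\Delta'\{I([y]>[y'])+s_-I([y']=[y])\}.$$
Let $F^s_\theta$ be (4) with these kernels. The parameter $s$ accounts for the unknown order of times within an interval. Define
$$\mathcal C_{\rm fin}=\{\psi'\in\mathbb R:\ F^s_{\exp\psi'}(M^e)=0\text{ for some }s\in[0,1]^2,\ \|e\|^2\le c\},$$
with $\mathcal C_{\rm fin}=\mathbb R$ if $n'>n$.

**Theorem 2:**

(a) Let $F:\mathbb C^N\to\mathbb C^q$ be polynomial, with $q\le N$ and $F(\pi)=0$. Put $\mathcal T=\inf\{\|e\|^2:F(M^e)=0\}$, with $\mathcal T=0$ if $n'>n$. Then (5) holds for every $n\ge2$.

(b) Under model (1) and Assumptions 1–4,
$$P(\psi\in\mathcal C_{\rm fin})\ge1-\alpha$$
for every $n\ge2$, every $J$ and every partition.

No lower bound is placed on $|\delta(x)|$, on any cell probability, or on the event rate.

### 3.3 Large sample properties

The randomization in step 2 doubles the variance. In large samples we can dispense with it, and with the partition. Draw $\xi\sim N(0,I_n)$. For $e\in\mathbb C^n$, let $M_e$ give mass $(1+\mathrm i\xi_j+e_j)/n$ to observation $j$, and define
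$$\mathcal C=\{\psi'\in\mathbb R:\ F_{\exp\psi'}(M_e)=0\text{ for some }\|e\|^2\le c\}.$$
Apart from vanishing denominators, $\mathcal C$ is the set of real values that the closed-form estimator takes over an ellipsoid of complex case weights.

**Assumption 5 (Regularity):** The number $J$ and a constant $\epsilon>0$ are fixed, and $|\psi|\le1/\epsilon$. Both values of $Z$ and both values of $D$ occur in every stratum. Every cell of positive probability satisfies $P(\text{cell},\Delta=1)\ge\epsilon$ and $P(\text{cell},Y=\tau)\ge\epsilon$.

Let $\mathcal P$ be the class of laws satisfying (1) and Assumptions 1–5. These conditions allow $\delta$ to vanish in some or all strata.

**Theorem 3:** $\displaystyle\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}P(\psi\in\mathcal C)\ge1-\alpha$.

Let $\widehat\sigma$ be the infinitesimal jackknife standard error of $\widehat\psi$, that is, the norm of its gradient with respect to the case weights. The 95% Wald interval is $\widehat\psi\pm1.96\,\widehat\sigma$.

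**Theorem 4:** Consider any sequence of laws in $\mathcal P$ with $\kappa_n=\sqrt n\min_x|\delta(x)|\to\infty$, however slowly. Then $\widehat\sigma$ is of exact order $1/\kappa_n$ in probability, and the following hold.

(a) Every point of $\mathcal C$ lies within $\{\sqrt c+o_p(1)\}\widehat\sigma$ of $\widehat\psi$.

(b) Let $u_n$ be the largest value of $P\{\Delta(d)=1,[Y(d)]=l\}$ over $d$ and $l$. If $\ell=o(n)$ and $u_n=o(1/\kappa_n)$, then
$$\operatorname{diam}\mathcal C_{\rm fin}\le2\{\sqrt{2c}+o_p(1)\}\widehat\sigma.$$

The conditions in (b) hold for uniformly bounded baseline hazards and about $n^{3/4}$ intervals of equal length.

**Remark 1:** The randomization in $\mathcal C$ can be removed. Construct $\mathcal C$ with $\alpha(1-\gamma)$ in place of $\alpha$, for a small $\gamma>0$. Report the values whose probability of inclusion, given the data, exceeds $\gamma$. Markov's inequality preserves Theorem 3, and also Theorem 4(a) with the corresponding $c$.

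### 3.4 Extensions

We record three further consequences. First, competing risks need no new argument.

**Proposition 1:** Suppose that (1) holds for one cause-specific hazard, and that Assumptions 2 and 3 hold with the potential cause of failure adjoined to $T(d)$. Let $\Delta$ indicate an observed failure from that cause. Then Theorems 2–4 hold under their remaining conditions.

Second, Theorem 1 applies to any asymptotically normal estimator.

**Proposition 2:** Fix $q\le N$. Suppose that $\Sigma_n^{-1/2}(\widehat\mu_n-\mu_n)\to N(0,I_N)$ in law and $\Sigma_n^{-1/2}\widehat\Sigma_n\Sigma_n^{-1/2}\to I$ in probability. Let $F_n:\mathbb C^N\to\mathbb C^q$ be any entire maps with $F_n(\mu_n)=0$, and put
$$\mathcal T_n=\inf\big\{\|e\|^2:F_n\big(\widehat\mu_n+\widehat\Sigma_n^{1/2}(\mathrm i\xi+e)\big)=0\big\}.$$
Then $\limsup_n P(\mathcal T_n>t)\le\alpha_q(t)$ for $t>(q+2)(1+\eta)$.

For example, consider an exactly identified linear model with $p$ endogenous regressors and reduced form $\gamma=\Pi\beta$. Cramer's rule gives
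$$\beta_1\det\Pi=\det(\gamma,\Pi_2,\dots,\Pi_p),$$
whatever the rank of $\Pi$. Proposition 2 thus provides a test for $\beta_1$ with critical value $c$. It allows the other coefficients to be weakly identified, and $\widehat\Sigma_n$ to be a heteroskedasticity- or cluster-robust estimate.

Third, the imaginary noise removes the bias that accumulates over many strata. We show this in a Gaussian model for an average of Wald ratios.

**Proposition 3:** Let $(\widehat\gamma_x,\widehat\delta_x)$, $x\le J$, be independent normal pairs with means $(\gamma_x,\delta_x)$, unit variances and a fixed known correlation $0<|\rho|<1$. The target is $J^{-1}\sum_x\gamma_x/\delta_x$. Suppose that in truth $\gamma_x=0$ and $\delta_x=\kappa$, where $J\to\infty$ and $\log J\ll\kappa^2\ll J$.

(a) The ordinary likelihood ratio confidence set, with any fixed critical value, has coverage tending to zero.

(b) The set obtained from Theorem 1 after clearing denominators has coverage at least $1-\alpha$. It lies within $\{\sqrt c+o_p(1)\}/(\kappa\sqrt J)$ of $J^{-1}\sum_x\widehat\gamma_x/\kappa$.

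The interval in (b) is, up to the critical value, the one available to an analyst who knows every first stage.

## 4 Discussion

Valid inference on the population causal hazard ratio does not require instrumental relevance. Relevance governs only the length of the confidence set. The argument uses little beyond the polynomial form of the identifying equation, so Theorem 2(a) applies to any identification formula that is rational in finitely many probabilities.

Several limitations remain. The results for the hazard ratio assume discrete covariates, and their length bounds assume a fixed number of strata. With weak instruments the sets may be conservative, disconnected or unbounded. Computing them is a nonconvex problem: a feasible $e$ certifies inclusion, but exclusion requires a global minimum. We have not studied algorithms or carried out simulations. Finally, Theorem 4 compares our sets with the closed-form estimator, and makes no claim of semiparametric efficiency.

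# Supplementary Material

A standard complex Gaussian vector has independent $N(0,I)$ real and imaginary parts. We write $M\phi=\int\phi\,dM$.

## S1 Proof of Theorem 1

We use the following result.

**Decomposition (Klartag, 2018, Theorem 3.3):** Let $G:\mathbb C^N\to\mathbb C^q$ be holomorphic, with $q\le N$ and $G(0)=0$, and suppose that $0$ is a regular value. Then the standard complex Gaussian law is a mixture of Gaussian laws, almost all of which:

- are centered at a point of $G^{-1}(0)$;
- are supported in a complex affine subspace of dimension $q$;
- have covariance no larger than that of the standard Gaussian law on that subspace.

*Step 1: reduction to a quadratic form.* Translate so that $\mu=0$, and suppose first that $0$ is a regular value of $F$. Given the mixture component, $\widehat\mu+\mathrm i\xi=a+W$, where $F(a)=0$ and $W$ is centered Gaussian on a complex $q$-dimensional subspace $E$. Taking $e=-W$ gives $\mathcal T\le\|W\|^2$. By Anderson's (1955) inequality, $P(\|W\|^2>t)$ can only increase if $W$ is replaced by a standard Gaussian vector on $E$.

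As a quadratic form on the real $2q$-dimensional space $E$, $\|\cdot\|^2$ has eigenvalues in $[\eta,1]$. Multiplication by $\mathrm i$ is an orthogonal map of $E$, and
$$\|w\|^2+\|\mathrm iw\|^2=(1+\eta)|w|^2.$$
The spectrum is therefore symmetric about $(1+\eta)/2$. It remains to bound the tail of
$$S=\sum_{j=1}^q(a_jN_j^2+b_j\widetilde N_j^2),\qquad a_j+b_j=1+\eta,\quad 1\ge a_j\ge b_j\ge\eta,$$
where the $N_j$ and $\widetilde N_j$ are independent standard normal variables.

*Step 2: comparison of weights.* We use the differentiation argument of Bock et al. (1987) and Székely and Bakirov (2003). Vary one pair $(a,b)$ with its sum fixed. The Laplace transform $\mathcal L$ of $S$ satisfies
$$\partial_a\mathcal L(s)=\frac{2(a-b)s^2\mathcal L(s)}{(1+2as)(1+2bs)}.$$
Let $g$ be the density of $S+a\chi^2_2+b\widetilde\chi_2^2$, with independent summands. Its characteristic function is $O(|s|^{-3})$, so $g$ is continuously differentiable. Inversion gives
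$$\partial_aP(S\le t)=2(a-b)g'(t).$$

The density $g$ is a convolution of gamma densities. It is thus self-decomposable, and hence unimodal (Yamazato, 1978). If the gamma components have shapes $r_l$ and scales $v_l$, differentiating the Laplace transform shows that
$$y\,g(y)=\int_0^yg(y-x)\sum_lr_le^{-x/v_l}\,dx.$$
At a mode $y$, this yields $y\le\sum_lr_lv_l=(q+2)(1+\eta)$. Hence $g'(t)\le0$ in the stated range of $t$. The tail of $S$ is therefore largest when every pair equals $(1,\eta)$, which proves (5).

*Step 3: general $F$.* For $A\in\mathbb C^{q\times N}$, let $F_A(z)=F(z)+Az$. The map $(z,A)\mapsto F_A(z)$ is a submersion where $z\ne0$. Also, $F'(0)+A$ has rank $q$ for almost every $A$. By the parametric form of Sard's theorem, there are $A_j\to0$ such that $0$ is a regular value of each $F_{A_j}$.

If infinitely many $F_{A_j}$ have a zero in the compact set $\{\widehat\mu+\mathrm i\xi+e:\|e\|^2\le t\}$, then so does $F$. The reverse Fatou lemma gives $P(\mathcal T\le t)\ge1-\alpha_q(t)$.

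Finally, for real affine $F$ of rank $q$, the real and imaginary parts of $e$ are minimized separately. This gives $\mathcal T\sim\chi^2_q+\eta\widetilde\chi^2_q$. ∎

**Lemma S1:** Suppose that $W_n$ converges in law to a standard complex Gaussian vector in $\mathbb C^N$. Let $G_n:\mathbb C^N\to\mathbb C^q$ be entire, with $q\le N$ and $G_n(0)=0$. Let $d_n(w)$ be the $\|\cdot\|$-distance from $w$ to $G_n^{-1}(0)$. Then
$$\limsup_nP\{d_n(W_n)^2>t\}\le\alpha_q(t)\qquad\text{for }t>(q+2)(1+\eta).$$

*Proof.* Take a representation in which $W_n\to W$ almost surely. Then $d_n(W_n)\le d_n(W)+\|W_n-W\|$. Apply Theorem 1 to $d_n(W)$ and use the continuity of $\alpha_q$. ∎

## S2 Proof of Theorem 2

(a) Extend the sample to an infinite sequence, and run the procedure even when $n'>n$. This can only increase $\mathcal T$. The counts $N_b$ are now independent Poisson variables with means $\lambda\pi_b$.

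By the Poisson mixture representation of the noncentral chi-squared law, $(S_b)$ has the law of $(|\widehat\mu_b|)$, where $\widehat\mu\sim N(\mu,I)$ and $\mu_b=(2\lambda\pi_b)^{1/2}$. The polynomial
$$G(z)=F\{z_1^2/(2\lambda),\dots,z_N^2/(2\lambda)\}$$
vanishes at $\mu$. Its zero set, the norm $\|\cdot\|$ and the law of $\xi$ are all invariant under coordinatewise changes of sign. Hence $\mathcal T$ has the law of the statistic in Theorem 1 for $G$.

(b) The kernel $k^\pm$ lies pointwise between the versions of $k^{\pm,s}$ with $s_\pm=0$ and $s_\pm=1$. There is thus a nonrandom $s$, depending on the law, for which
$$\iint k^{\pm,s}\,dP_1dP_0=K^\pm(P_1,P_0)$$
for both signs. By (2) and (3), $F^s_{e^\psi}(P)=0$. This is a polynomial equation in the category probabilities, so (a) applies with $q=1$ and $t=c$. ∎

## S3 An expansion

In Sections S3–S5, $P\in\mathcal P$. Constants may depend on $J$, $\epsilon$, $\eta$ and $\alpha$, but not on $P$ or $n$.

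By (2), the signed measure
$$H_{dx}=P(V\in\cdot,D=d\mid x,z)-P(D=d\mid x,z)P_{dx}$$
does not depend on $z$. Both terms are dominated by $P_{dx}$, so $|H_{dx}|\le P_{dx}\le P_d/\epsilon$.

For a complex measure $M$, put $\mathbb G=\sqrt n(M-P)$ and
$$B_{xzd}=\mathbb G_{xzd}-\mathbb G(x,z,d)P_{dx}-\mathbb G(x,z)H_{dx}.$$
The same linear expression vanishes at $P$, so at $M$ it equals $n^{-1/2}B_{xzd}$. Substituting into the definition of $\nu_d$ gives the exact identity
$$\nu_d=P_d+\frac1{\sqrt n}\sum_x\mathbb G(x)P_{dx}+\sum_{x,z}(2d-1)(2z-1)\frac{M(x)M(x,1-z)}{\sqrt n\,a_x}B_{xzd}. \tag{S1}$$

We call the following finitely many quantities the *basic statistics* of $M$:

- the cell masses of $\mathbb G$;
- $K^\pm(\mathbb G_{xz1},Q)$ and $K^\pm(Q,\mathbb G_{xz0})$, for $Q$ among the $P_d$, $P_{dx}$ and $H_{dx}$;
- $K^\pm(\mathbb G_{xz1},\mathbb G_{x'z'0})$.

**Lemma S2:** Fix $R$, and let $\mathbb G=\sqrt n(M_e-P)$. For a function $\phi$, and a kernel $g$ with $g(o,o)=0$,
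$$E\sup_{|e|\le R}|\mathbb G\phi|\le C_R\|\phi\|_{L^2(P)},\qquad E\sup_{|e|\le R}\Big|\iint g\,d\mathbb G\,d\mathbb G\Big|\le C_R\|g\|_{L^2(P\otimes P)}.$$
The same holds with $\xi$ replaced by $0$. In particular, the basic statistics of $M_e$ are $O_p(1)$ uniformly over $|e|\le R$.

*Proof.* Write $\mathbb G=\mathbb G^0+n^{-1/2}\sum_je_j\delta_{O_j}$, where $\delta_o$ is a point mass. Here $\mathbb G^0=n^{-1/2}\sum_j\beta_j$, and the measures $\beta_j=(1+\mathrm i\xi_j)\delta_{O_j}-P$ are independent with mean zero. The first bound follows from $E|\mathbb G^0\phi|^2\le2P\phi^2$ and the Cauchy–Schwarz inequality.

For the second, extend $g$ bilinearly to measures. The terms $g(\beta_j,\beta_l)$ with $j\ne l$ have mean zero and are uncorrelated across unordered pairs. Every term, including those with $j=l$, has second moment at most $C\|g\|^2_{L^2}$, because $g(O_j,O_j)=0$. Hence
$$E|g(\mathbb G^0,\mathbb G^0)|^2\le C\|g\|_{L^2}^2.$$
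The same bound holds for $g(O_j,\mathbb G^0)$ and $g(\mathbb G^0,O_j)$. The two terms linear in $e$ are bounded by $R\{n^{-1}\sum_j|g(O_j,\mathbb G^0)|^2\}^{1/2}$ and its counterpart. The quadratic term is bounded by $R^2\{n^{-2}\sum_{j,l}g(O_j,O_l)^2\}^{1/2}$. ∎

## S4 Proof of Theorem 3

Take any sequence of laws in $\mathcal P$, and put $\theta=e^\psi$. Fix $\gamma>0$ and $3(1+\eta)<t<t'<c$. We first find a zero of a binned version of $F_\theta$, and then move it to a zero of $F_\theta$ itself.

*Step 1: binning.* Within each cell of positive probability, order outcomes by $\Delta$ and then by $Y$, breaking ties with an auxiliary uniform variable. Cut the cell into $m$ bins of equal probability. Let $\overline M$ have the same bin masses as $M$ and be proportional to $P$ within each bin. Integrating against $\overline M-P$ is the same as integrating the conditional expectation given the bin against $M-P$.

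For fixed $(\Delta,\Delta')$, each of $k^\pm$ is zero or the indicator of a monotone set. It is therefore nonconstant on only $O(m)$ of the $m^2$ pairs of bins from two cells. With one argument fixed, it is nonconstant on $O(1)$ bins. Thus the functions and kernels that define the basic statistics differ from their conditional expectations by $O(m^{-1/2})$ in $L^2$.

Fix a large $R$. By Lemma S2 and Markov's inequality, there is a constant $L$, not depending on $m$ or $n$, such that the following holds with probability at least $1-\gamma$:

> (A) For all $|e|\le R$, the basic statistics of $M_e$ are at most $L$ in modulus, and differ from those of $\overline M_e$ by at most $Lm^{-1/2}$.

*Step 2: a zero of the binned polynomial.* Fix $m$. Pass to a subsequence along which the set of nonempty cells is fixed and the bin probabilities $\pi_b\ge\epsilon/m$ converge. Put
$$M[\zeta]=\sum_b\{\pi_b+(\pi_b/n)^{1/2}\zeta_b\}P(\cdot\mid b).$$
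Then $G_n(\zeta)=F_\theta(M[\zeta])$ is a polynomial with $G_n(0)=0$.

Write $\overline M_0=M[W_n]$. The real and imaginary parts of $W_n$ converge jointly to independent normal vectors, with covariances $I-\sqrt\pi\sqrt\pi^{\,\top}$ and $I$. To supply the missing direction, take an independent $N_0\sim N(0,1)$ and put $r_n=1+N_0/\sqrt n$. Then
$$r_nM[W_n]=M[W_n'],\qquad W_n'=r_nW_n+N_0\sqrt\pi,$$
and $W_n'$ is asymptotically standard complex Gaussian.

By Lemma S1, with probability at least $1-\alpha_1(t)-o(1)$ there is a $\zeta$ with $\|\zeta\|^2\le t$ and $G_n(W_n'+\zeta)=0$. Since $F_\theta$ is homogeneous, $G_n(W_n+\zeta/r_n)=0$. For each of the $n_b$ observations in bin $b$, set
$$e_j=\frac{\zeta_b(n\pi_b)^{1/2}}{r_nn_b}.$$
Because $n_b/(n\pi_b)\to1$, the following holds with probability at least $1-\alpha_1(t)-o(1)$:

> (B) There is an $e$ with $\|e\|^2\le t'$ and $F_\theta(\overline M_e)=0$.

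*Step 3: the residual is small.* Assume (A) and (B), and let $M=M_e$. The numbers $a_x$ depend only on cell masses, so they agree for $M$ and $\overline M$. If two of them vanish, then $F_\theta(M)=0$ by (4), and we are done.

Otherwise, let $x_*$ minimize $|a_x|$, and put $\kappa=\sqrt n\,a_{x_*}$. Define $\mu_d=\kappa\nu_d$, reading $a_{x_*}/a_{x_*}$ as $1$. Then
$$F_\theta(M)=n^{-1}\Big(\prod_{x\ne x_*}a_x\Big)^2K_\theta(\mu_1,\mu_0),$$
and the product is nonzero. By (S1),
$$\mu_d=\kappa P_d+\sum_{x,z}\omega_{xzd}\mathbb G_{xzd}+\rho_d.$$
Here $\rho_d$ is a linear combination of the $P_{dx}$ and $H_{dx}$. All coefficients depend only on cell masses. For large $n$, the $\omega_{xzd}$ and the coefficients of $\rho_d$ are bounded in terms of $L$, and $|\omega_{x_*zd}|$ is bounded below by a positive constant.

The bilinear form vanishes when $M$ is replaced by $\overline M$. Hence (A) gives
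$$|K_\theta(\mu_1,\mu_0)|\le C_L(1+|\kappa|)m^{-1/2}. \tag{S2}$$

*Step 4: two correcting directions.* In each stratum, choose one treated and one untreated cell of positive probability. Compare the medians of their observed failure times, whose laws are continuous. In the cell with the smaller median take the lower half of the failures, and in the other take the upper half. This gives events $E_1$ and $E_0$, each of probability at least $\epsilon/2$, with all times in one preceding all times in the other.

In stratum $x_*$, let $\Gamma_d$ be the empirical law of the observations in $E_d$, minus that of the observations in the same cell with $V=(\tau,0)$. With probability tending to one, all these groups contain at least $n\epsilon/4$ observations. Adding $s\,n^{-1/2}\Gamma_d$ to $M$ then changes $e$ by a vector of length at most $C|s|$. It preserves every cell mass and adds $s\omega_d\Gamma_d$ to $\mu_d$, where $\omega_d$ is the coefficient of the chosen cell.

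Direct evaluation of the kernel gives
$$K_\theta(\Gamma_1,\Gamma_0)\in\{\theta,-1\},\qquad K_\theta(\Gamma_1,P_0)\ge P\{Y(0)=\tau\}\ge\epsilon. \tag{S3}$$
For the second statement, write $k_\theta=k^+-\theta k^-$ and note that
$$k_\theta\{(y,1),v'\}-k_\theta\{(\tau,0),v'\}\ge I(y'\ge y). \tag{S4}$$

We choose $R$ large enough that (A) also covers these perturbations for $|s|\le1$. Then each $K_\theta(\Gamma_1,\mathbb G_{xz0})$ is a difference of two quantities bounded by (A). Consequently,
$$|K_\theta(\Gamma_1,\mu_0)|\ge\epsilon|\kappa|-C_L'.$$

*Step 5: correction.* Let $\kappa_0=\max(1,2C_L'/\epsilon)$.

If $|\kappa|\ge\kappa_0$, perturb only in the direction $\Gamma_1$. The equation $K_\theta(\mu_1+s\omega_1\Gamma_1,\mu_0)=0$ is linear in $s$, with slope at least a constant multiple of $|\kappa|$ in modulus. By (S2), its root is $O(m^{-1/2})$.

If $|\kappa|<\kappa_0$, perturb in both directions. The equation
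$$K_\theta(\mu_1+s\omega_1\Gamma_1,\ \mu_0+s\omega_0\Gamma_0)=0$$
is quadratic in $s$. Its leading coefficient is bounded away from zero by (S3), and its constant term is $O(m^{-1/2})$ by (S2). The product of its complex roots is thus $O(m^{-1/2})$, so one root is $O(m^{-1/4})$.

In both cases $F_\theta(M_{e'})=0$ for some $e'$ with $\|e'\|\le\sqrt{t'}+C_L''m^{-1/4}$. For $m$ large enough, this is at most $\sqrt c$. Therefore
$$\liminf_nP(\psi\in\mathcal C)\ge1-\alpha_1(t)-\gamma.$$
Let $t\uparrow c$ and $\gamma\downarrow0$. ∎

## S5 Proof of Theorem 4

*Linearization.* For a function $\phi$ of $v$, define
$$L_d\phi(O)=\frac1{\sqrt n}\Big[P_{dX}\phi+\frac{(2d-1)(2Z-1)}{f(Z\mid X)\delta(X)}\big\{I(D=d)(\phi(V)-P_{dX}\phi)-H_{dX}\phi\big\}\Big].$$
Put
$$h^\pm=L_1K^\pm(\cdot,P_0)+L_0K^\pm(P_1,\cdot),\qquad h=\frac{h^+}{K^+(P_1,P_0)}-\frac{h^-}{K^-(P_1,P_0)}.$$
Both denominators are at least $\epsilon^2$, so $h$ is real and $\sup|h|\le C/\kappa_n$.

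Take a nonempty treated cell in the stratum with the smallest $|\delta(x)|$. By (S4), the value of $h$ at any failure in this cell differs from its value at $(\tau,0)$ by at least $\epsilon/\kappa_n$. Both kinds of outcome have probability at least $\epsilon$. Hence $\sigma_n=\|h\|_{L^2(P)}$ is of exact order $1/\kappa_n$.

Consider any family of measures $M$ whose basic statistics are uniformly $O_p(1)$. On it, $a_x(M)=a_x(P)\{1+O_p(1/\kappa_n)\}$. Each coefficient of $B_{xzd}$ in (S1) therefore equals its value at $P$, which is $O(1/\kappa_n)$, plus $O_p(\kappa_n^{-2})$. Substitution into the bilinear forms gives
$$K^\pm(\nu_1,\nu_0)=K^\pm(P_1,P_0)+\mathbb Gh^\pm+O_p(\kappa_n^{-2}).$$
With probability tending to one, $F_\theta(M)=0$ is thus equivalent to $\theta=\theta(M)$. Uniformly over the family,
$$\log\theta(M)=\psi+\mathbb Gh+O_p(\kappa_n^{-2}). \tag{S5}$$

*Part (a).* By Lemma S2, (S5) applies to $M_e$ on bounded sets of $e$, with or without $\xi$. Without $\xi$, its remainder is holomorphic in $e$. Cauchy's estimate for the gradient at $e=0$ gives
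$$\widehat\sigma=(\mathbb P_nh^2)^{1/2}+O_p(\kappa_n^{-2})=\sigma_n\{1+o_p(1)\}.$$
If $\psi'\in\mathcal C$, then $\psi'=\log\theta(M_e)$ for some $e$ with $|\operatorname{Re}e|^2\le c$. Taking real parts in (S5) removes $\xi$, and gives
$$\psi'-\widehat\psi=n^{-1/2}\sum_j(\operatorname{Re}e_j)h(O_j)+O_p(\kappa_n^{-2}).$$
The Cauchy–Schwarz inequality proves (a).

*Part (b).* We have $P(n'>n)\to0$, and the number of categories is $N=8J\ell=o(n)$. As in Section S2, we may take $M^e$ to have masses $(\mu_b+W_b+e_b)^2/(2\lambda)$, where $W$ is standard complex Gaussian and $\mu_b=(2\lambda\pi_b)^{1/2}$. Then
$$\mathbb G_b=\frac{\sqrt n}{\lambda}\Big\{\mu_b(W_b+e_b)+\tfrac12(W_b+e_b)^2\Big\}.$$

Let $U_b$ be this quantity at $e=0$. For $|e|\le R$, we have
$$|\mathbb G_b-U_b|\le V_b|e_b|,\qquad V_b=\sqrt n(\mu_b+|W_b|+R)/\lambda.$$
The pairs $(U_b,V_b)$ are independent, $EU_b=0$, and $\sum_bE(|U_b|^2+V_b^2)=O(1)$.

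Each basic statistic has bounded coefficients, and is either linear or bilinear between disjoint sets of categories. Its part involving only the $U_b$ has bounded second moment. A mixed part is bounded by
$$R\Big\{\sum_bV_b^2\Big|\sum_{b'}g_{bb'}U_{b'}\Big|^2\Big\}^{1/2}=O_p(1),$$
by independence. The remaining part is controlled by $\sum_bV_b|e_b|=O_p(1)$.

Thus (S5) holds for the kernels $k^{\pm,s}$, with $(\psi,h)$ replaced by the corresponding $(\psi^s,h^s)$. It holds uniformly in $s$, because the kernels are affine in $s$.

These kernels differ from $k^\pm$ on a set of $P_1\otimes P_0$ probability at most $u_n$. Also $\|L_d\phi\|_{L^2(P)}\le C\|\phi\|_{L^2(P_d)}/\kappa_n$. Hence
$$\psi^s=\psi+O(u_n),\qquad\|h^s-h\|_{L^2(P)}=o(1/\kappa_n),$$
and the second bound also holds for each of $h^{\pm,s}-h^\pm$.

The terms $(W_b+e_b)^2$ contribute $O_p\{(N/n)^{1/2}/\kappa_n\}$ to $\mathbb Gh^s$. Therefore
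$$\mathbb Gh^s=(2n/\lambda)^{1/2}\sum_b\sqrt{\pi_b}\,h^s_b(W_b+e_b)+o_p(1/\kappa_n).$$
Since $h^{\pm,s}$ is affine in $s$, the part involving $W$ varies with $s$ by $o_p(1/\kappa_n)$. The real part of the term involving $e$ is at most $\{\sqrt{2c}+o(1)\}\sigma_n$ in absolute value. Together with $u_n=o(1/\kappa_n)$, this proves (b). ∎

## S6 Proofs of Propositions 1–3

*Proposition 1.* Equations (2) and (3) hold with the cause-specific hazard and the new $\Delta$, and failure times from that cause have a continuous law. The domination bounds in Section S3 are unchanged. The proofs use nothing else about the survival model. ∎

*Proposition 2.* The real matrix $A_n=\Sigma_n^{-1/2}\widehat\Sigma_n^{1/2}$ satisfies $A_nA_n^\top\to I$ in probability. Thus
$$W_n=\Sigma_n^{-1/2}(\widehat\mu_n-\mu_n)+\mathrm iA_n\xi$$
is asymptotically standard complex Gaussian. For $G_n(z)=F_n(\mu_n+\Sigma_n^{1/2}z)$, we have $\mathcal T_n^{1/2}\le|A_n^{-1}|_{\rm op}\,d_n(W_n)$. Apply Lemma S1. ∎

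*Proposition 3.* Let $(H_x,G_x)$ be the errors in $(\widehat\gamma_x,\widehat\delta_x)$, including the imaginary noise in case (b). Their largest modulus is $O_p(\sqrt{\log J})=o_p(\kappa)$. Uniformly over perturbations $(h,g)$ of bounded Euclidean norm, no denominator vanishes with probability tending to one, and
$$\frac1J\sum_x\frac{H_x+h_x}{\kappa+G_x+g_x}=\frac1{J\kappa}\sum_x(H_x+h_x)-\frac1{J\kappa}\sum_x\frac{H_xG_x}{\kappa+G_x}+o_p\Big(\frac1{\kappa\sqrt J}\Big).$$
Truncate the summands of the second sum to $|G_x|\le\kappa/2$, which changes nothing with probability tending to one. They have variance $O(\kappa^{-2})$, so their centered contribution is $o_p\{1/(\kappa\sqrt J)\}$.

In the real case, their mean is $\{\rho+o(1)\}/\kappa$. Every point of the likelihood ratio set then equals $-\{\rho+o_p(1)\}/\kappa^2$, because $\kappa\ll\sqrt J$. This proves (a).

In the complex case, the law of $(H_x,G_x)$ and the truncation are invariant under multiplication by $e^{\mathrm it}$. Each summand is a power series in $(H_x,G_x)$ without constant term, so its mean is zero. Now take real parts. Since the errors have unit variance, $\|e\|^2\le c$ in standardized coordinates implies $\sum_x(\operatorname{Re}h_x)^2\le c$. The Cauchy–Schwarz inequality gives the bound in (b), and Theorem 1 gives the coverage. ∎
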